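# An All-or-Nothing Law for Compositionality in Regular Finite-State Control

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Rényi-cost control problems of Dvijotham and Todorov, the solutions for a few final costs determine the solution for every other final cost, through a rule that ignores the running cost. We determine how far this extends among *regular* Bellman operators on $n$ states: those that are real-analytic, controllable, and have an invertible Jacobian somewhere. The horizon $H$ is finite and state costs may depend on time.

Either the operator equals a Rényi-cost operator up to a term common to all states, or nothing composes. In the second case, for almost any $k$ final costs, perturbing the shared running cost moves the $k$ value functions independently in all directions modulo constants, once $H\ge(n-1)(k-1)+1$. We also prove that a continuous summary determining all solutions needs at least $H+n-1$ real numbers for every regular operator outside the Rényi class, whereas $n^2$ suffice inside it. Both the horizon bound and the lower bound are attained for every $n$.

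## 1 INTRODUCTION

One of the most useful features of linearly solvable control is compositionality (Todorov, 2009). Once a few tasks that differ only in their final costs have been solved, further tasks can be solved by combining the results. Dvijotham & Todorov (2011) established this for their $\alpha$-risk-sensitive linearly solvable control problems ($\alpha$-**RLCs**), in which the control cost is a Rényi divergence. They closed by asking whether any linearly solvable family is more general.

Composition does not obviously require a linear equation. Another divergence, risk criterion or game might have its own nonlinear rule. That rule might need many solved tasks, or might recover only part of the new solution. Showing that a particular change of variables fails excludes none of these possibilities.

We exclude them for regular finite-state problems (Definition 1) with time-dependent state costs. Unless the problem is an $\alpha$-**RLC** up to a state-independent term, at long horizons one can hold the solutions of any number of generic tasks exactly fixed while moving the solution of one more in any direction, modulo constants. No form or regularity is assumed for the rule.

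Section 2 sets up notation. Section 3 contains the dichotomy (Theorem 1), the lower bound (Theorem 2) and the relation to earlier results. Section 4 shows that the bounds are sharp and that the hypotheses are needed. The technical core is Theorem 3, on the Lie algebra generated by a Bellman operator, which is proved in the Appendix.

## 2 BACKGROUND

### 2.1 NOTATION

The state space is $\mathcal X=\{1,\dots,n\}$ with $n\ge2$, and $m=n-1$. We write $e_y$ for the unit vectors and $\mathbf 1$ for the all-ones vector. Exponentials and logarithms of vectors are taken entrywise. "Analytic" means real-analytic.

A *Bellman operator* is a monotone map $T:\mathbb R^n\to\mathbb R^n$ with $T(v+c\mathbf 1)=Tv+c\mathbf 1$. This covers undiscounted MDPs, risk-sensitive MDPs and zero-sum Markov games. Such a map is nonexpansive in the sup norm, and its Jacobian $DT$, where it exists, is a stochastic matrix.

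Let $q=(q_1,\dots,q_H)\in(\mathbb R^n)^H$ be state costs, indexed backwards from the final time. The optimal value function for the final cost $g$ is $V_qg=v_H$, where
$$v_0=g,\qquad v_j=q_j+Tv_{j-1}.$$
Optimal controls depend on a value function only modulo constants. We put $Y=\mathbb R^n/\mathbb R\mathbf 1$, write $\bar V_qg$ for the class of $V_qg$, and write $S:Y\to Y$ for the map induced by $T$. Note that $DS$ is bounded and $\det DS=\det DT$.

### 2.2 $\alpha$-RLCs

Let $\beta=\alpha-1\neq0$. By Theorem 1 of Dvijotham & Todorov (2011), an $\alpha$-**RLC** with passive dynamics $\pi_0$ and a fixed state cost $q_0$ has the Bellman operator
$$R_x(v)=q_0(x)+\frac1\beta\log\sum_y\pi_0(y|x)e^{\beta v(y)}.\tag{1}$$
In the variable $z=e^{\beta v}$, this is the linear map $A=\operatorname{diag}(e^{\beta q_0})\pi_0$.

### 2.3 VECTOR FIELDS

A *meromorphic* function or vector field is an analytic one divided by a nonzero analytic function. Let $F$ be an analytic self-map of a vector space with $\det DF\not\equiv0$. The pullback $F^*\xi=(DF)^{-1}\,\xi\circ F$ is injective on meromorphic fields and preserves brackets. Identifying vectors with constant fields, we define
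$$\mathfrak g(F)=\text{the real Lie algebra generated by }\{(F^j)^*a:\ j\ge0,\ a\text{ constant}\}.$$
It is closed under $F^*$ and under partial derivatives. We use two classical facts.

**Fact A** (Cartan; Guillemin, Quillen & Sternberg, 1967). Let $\mathfrak a\subset\mathfrak{gl}_m(\mathbb C)$ be a complex Lie algebra acting irreducibly. Suppose it has *infinite type*: there are polynomial vector fields of arbitrarily high degree whose Jacobians lie in $\mathfrak a$ at every point. Then $\mathfrak a$ is $\mathfrak{gl}_m$, $\mathfrak{sl}_m$, $\mathfrak{sp}_m$ or $\mathfrak{sp}_m\oplus\mathbb CI$.

**Fact B.** For $m\ge2$ and $d\ge1$, the homogeneous polynomial fields of degree $d$ on $\mathbb R^m$ are the direct sum of two non-isomorphic irreducible $\mathfrak{gl}_m$-modules. One consists of the divergence-free fields, and the other of the polynomial multiples of the Euler field $\mathcal E=\sum_i x_i\partial_i$.

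## 3 THE LIMITS OF COMPOSITIONALITY

**Definition 1.** A Bellman operator is *regular* if it is:

1. *analytic*;
2. *nondegenerate*: $\det DT\not\equiv0$;
3. *controllable*: for some $\kappa\ge1$ and all $v$, $\ \lim_{t\to\infty}T^\kappa(tv)/t=(\min v)\mathbf 1$.

Controllability says that when the stakes are high, the best final state can be reached from anywhere in $\kappa$ steps.

For example, let a risk-neutral controller pick any distribution on the successors of the current state in a strongly connected aperiodic graph. Suppose the convex control cost is analytic with positive definite Hessian inside the simplex, and its gradient blows up at the boundary. Then conditions 1 and 3 hold, and condition 2 asks that some optimal transition matrix be invertible.

The operator (1) is regular when $\alpha<1$ and $\pi_0$ is invertible, irreducible and aperiodic. Passing to $-T(-v)$ gives versions of all our results with $\max$ in condition 3 and $\alpha>1$.

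**Theorem 1.** *If $T$ is regular, exactly one of the following holds.*

**(a)** *$Tv=Rv+h(v)\mathbf 1$ for a scalar function $h$, where $R$ has the form (1) with $\alpha<1$, $\pi_0$ invertible and $\pi_0^\kappa>0$ entrywise.*

**(b)** *For all $k\ge1$ and $H\ge(n-1)(k-1)+1$, the map*
$$q\longmapsto(\bar V_qg_1,\dots,\bar V_qg_k)\in Y^k$$
*has surjective derivative for almost every $(g_1,\dots,g_k,q)$.*

*In case (a), if two components $T_x,T_{x'}$ depend on disjoint sets of coordinates, then $h$ is constant, so $T$ is the operator of an $\alpha$-**RLC**.*

The last condition holds whenever two states have no common successor, as on a large grid.

*Proof.* If $\mathfrak g(S)$ is finite-dimensional, Theorem 3 gives (a). Otherwise Theorem 3 shows that $\mathfrak g(S)$, acting diagonally, spans $Y^k$ at some point. Apply Lemma 1 to $S\times\dots\times S$ with $Q$ the diagonal of $Y^k$. The generic rank of the map in (b) is at least $\min(mk,\,m+H-1)=mk$.

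In case (a), $\bar V_q$ is determined by an $n\times n$ matrix that depends analytically on $q$. The rank is then at most $n^2$, so (b) fails.

Finally, let $T_x$ depend only on coordinates in $N$, and $T_{x'}$ only on those outside $N$. The derivative of $T_x-T_{x'}=R_x-R_{x'}$ along the indicator of $N$ is $1$. Since $\nabla R_x$ and $\nabla R_{x'}$ are probability vectors, the first is supported in $N$ and the second outside it. So $h=T_x-R_x=T_{x'}-R_{x'}$ depends on no coordinate. □

### 3.1 WHAT SOLVED TASKS REVEAL

Knowing the additive constants of the solved tasks does not help.

**Corollary 1.** *In case (b), let $H\ge2(n-1)k+1$. For almost every $(g_1,\dots,g_k,g,q)$, the perturbations of $q$ that leave $V_qg_1,\dots,V_qg_k$ exactly unchanged move $\bar V_qg$ over a full neighbourhood in $Y$.*

*Proof.* Apply (b) to $2k+1$ tasks, and restrict to the kernel of the derivative of the first $k$ exact solutions. Fixing their constants imposes at most $k$ conditions beyond fixing their classes. The derivative of the other $k+1$ classes therefore has an image of codimension at most $k$ in $Y^{k+1}$. Such a subspace projects onto at least one factor.

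By symmetry, adding any one new task raises the generic rank by $m$. The constant rank theorem gives the claim. □

Thus not even one difference $V_qg(x)-V_qg(x')$, $x\ne x'$, is determined by the solved tasks.

### 3.2 A LOWER BOUND FOR ARBITRARY RULES

**Definition 2.** Fix $H$. A *composition rule of size $k$* consists of final costs $g_1,\dots,g_k$ and an arbitrary function $C$ such that
$$V_qg=C(g;V_qg_1,\dots,V_qg_k)\qquad\text{for all }q,g.$$
A *summary of size $N$* is a continuous map $\sigma:(\mathbb R^n)^H\to\mathbb R^N$ such that $\sigma(q)=\sigma(q')$ implies $V_q=V_{q'}$.

The rule may depend on $T$ and $H$, and the $g_i$ need not be generic. It may not read $q$, since it could then solve the new task from scratch.

**Theorem 2.** *Let $T$ be regular. If $T$ has the form (1), then for every $H$ it has a summary of size $n^2$ and a composition rule of size $n$. Otherwise every summary has size at least $H+n-1$, and every composition rule has size at least $(H+n-1)/n$.*

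*Proof.* For (1), $V_q$ is a linear map of $e^{\beta g}$. Its matrix is a summary, and any $g_i$ for which the $e^{\beta g_i}$ form a basis give a rule.

Otherwise $\mathfrak g(T)$ is infinite-dimensional. Indeed, it projects onto $\mathfrak g(S)$, and if $\mathfrak g(S)$ is finite-dimensional then Theorem 3 and Lemma 4 apply. Choose $H+n-1$ linearly independent fields in $\mathfrak g(T)$. They remain independent on some finite set of points, say $l$ of them.

Lemma 1, applied on $(\mathbb R^n)^l$, gives final costs for which $q\mapsto(V_qg_i)_{i\le l}$ has rank at least $H+n-1$ somewhere. So $q\mapsto V_q$ is injective on a ball of that dimension. A summary is continuous and injective on this ball, and invariance of domain gives $N\ge H+n-1$. A rule of size $k$ yields the summary $(V_qg_i)_{i\le k}$, of size $nk$. □

### 3.3 CONNECTIONS TO PREVIOUS WORK

#### 3.3.1 Linearly Solvable Control

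Theorem 2 is a converse to the compositionality theorem of Dvijotham & Todorov (2011). It also answers their closing question for regular operators. Suppose one injective map $\Phi:\mathbb R^n\to\mathbb R^N$ makes the Bellman update linear for every state cost. Choosing final costs whose images span the range of $\Phi$ gives a rule of size at most $N$ for all $H$. So $T$ has the form (1).

Other linear Bellman equations were found by Ito & Kashima (2024) and Bhole et al. (2025). The negative statements we know concern a fixed transformation. Chen et al. (2026) record that noise and control cost must match for the Cole–Hopf transformation to work, and Hashizume et al. (2024) note that the usual linearization breaks for Tsallis costs. Inequalities for composed value functions hold in much greater generality (Haarnoja et al., 2018; Adamczyk et al., 2023). Theorem 1 shows that in our setting no equality can take their place for generic tasks, outside case (a).

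#### 3.3.2 Geometric Control

The link between superposition rules and finite-dimensional Lie algebras is due to Lie & Scheffers (1893). Lemma 1 is a quantitative form of the discrete-time accessibility arguments of Jakubczyk & Sontag (1990). The study of a Lie algebra through leading Taylor terms is the method of Lie and Cartan (Singer & Sternberg, 1965).

Property (b) is a local version of the interpolation property studied for neural ODEs (Cuchiero et al., 2020). Cheng et al. (2023) derive interpolation from nonlinearity when all affine changes of variables are available. State costs supply only translations, which leaves room for exceptions. Our contribution is to use monotonicity and controllability to identify those exceptions exactly.

## 4 EXAMPLES

A Bellman operator with concave components belongs to a risk-neutral MDP, whose cost for choosing the distribution $u$ in state $x$ is $\sup_v[T_x(v)-u\cdot v]$. The first two examples are of this kind.

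**The bounds are attained.** Let $T_x(v)=v(x+1)$ for $x<n$, and
$$T_n(v)=-\tfrac12\log\big(e^{-v(1)}+e^{-v(2)}\big)-\tfrac14\log\big(e^{-2v(1)}+e^{-2v(2)}\big).$$
This operator is analytic and nondegenerate. Its graph is strongly connected with cycles of lengths $n$ and $n-1$, so it is controllable.

The derivative of $t\mapsto(T_n-T_1)(te_1)$ has complex poles with residues $-\frac12$ and $-\frac14$. In case (a) all residues would be $\pm1/\beta$, so we are in case (b).

For $y\ge3$ we have $T(v+te_y)=Tv+te_{y-1}$. At each step before the last, the part of the state cost in $\operatorname{span}(\mathbf 1,e_3,\dots,e_n)$ can therefore be moved to the next step, leaving one number behind. Hence $V_q$ depends on only $H+n-1$ linear functions of $q$, and $\bar V_q$ on only $H+n-2$. The summary bound of Theorem 2 is attained. Surjectivity in (b) requires $H+n-2\ge(n-1)k$, which is the horizon in Theorem 1.

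**The term $h$ can be nonconstant.** Take (1) with $\alpha=0$ and $\pi_0$ positive and invertible. Let $K=(\max\pi_0/\min\pi_0)^2$ and $0<\varepsilon<1/K$. The gradients $p_x=\nabla R_x$ satisfy $p_{x'}\le Kp_x$. The Hessian of $R_x$ is the form $-\operatorname{Var}_{p_x}$, and $\operatorname{Var}_{p_{x'}}\le K\operatorname{Var}_{p_x}$ because $\operatorname{Var}_p(a)=\min_c\mathrm E_p(a-c)^2$. So
$$T_x=R_x+\varepsilon(R_1-R_2)$$
is monotone and concave. It is regular, since $R_1-R_2$ is bounded. Its value functions compose modulo constants, which suffices to compute optimal controls. By Lemma 4 and the proof of Theorem 2, the exact values have no summary of size independent of $H$.

**Each hypothesis is needed in Theorem 2.** Each operator below satisfies the other two conditions, is not of the form (1), and has a summary of size at most $n^2$.

- *Not analytic:* $T_x(v)=\min(v(x),\,1+\min v)$. Here $V_q$ is a min-plus matrix.
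- *Degenerate:* $Tv=\varphi(v)\mathbf 1$, where $\varphi$ averages two soft minima of different temperatures. Here $V_qg-\varphi(g)\mathbf 1$ does not depend on $g$.
- *Not controllable:* $T=P^{-1}\circ R\circ P$, with $R,\varepsilon$ as above and $P=(1-\varepsilon)I+\frac\varepsilon n\mathbf 1\mathbf 1^{\mathsf T}$. All entries of $DT$ are at least $\varepsilon/n$, and $V_q$ is linear in $e^{-Pg}$.

## 5 CONCLUSIONS

Among regular finite-state problems, the Rényi-cost class is exactly the class with composition rules of bounded size. For value functions modulo constants, the class grows only by a state-independent term. Outside it, the solutions of generic tasks are locally unconstrained at long horizons.

These results concern exact composition with time-dependent state costs. They do not quantify the error of approximate rules, and they do not cover costs with nonanalytic Bellman operators, such as sparse Tsallis costs.

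## 6 Appendix

**Theorem 3.** *Let $T$ be regular. If $\mathfrak g(S)$ is infinite-dimensional, then for every $k$ it contains $mk$ fields whose values at some $k$ points form a basis of $Y^k$. If it is finite-dimensional, then $T$ is as in Theorem 1(a).*

The proof follows Lemma 3.

**Lemma 1.** *Let $F$ be an analytic self-map of a finite-dimensional space $Z$ with $\det DF\not\equiv0$, and let $Q\subset Z$ be a subspace. Put $y_j=F(y_{j-1})+q_j$ with $q_j\in Q$. Let $\rho_H$ be the maximal rank of $\partial y_H/\partial q$, which is attained for almost every $(y_0,q)$. Consider the Lie algebra generated by all $(F^j)^*Q$, and let $\rho$ be the dimension of its span over the meromorphic functions. Then*
$$\rho_H\ge\min(\rho,\ \dim Q+H-1).$$

*Proof.* Draw $y_0,q_1,q_2,\dots$ independently from nondegenerate Gaussians on $Z$ and $Q$. Since $F$ is a local diffeomorphism almost everywhere, each $y_j$ has a density, and $J_j=DF(y_j)$ is almost surely invertible. The increasing spaces
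$$E_H=\sum_{j=1}^H(J_{j-1}\cdots J_0)^{-1}Q$$
almost surely have dimension $\rho_H$. So do the spaces $E'_H$ built from the shifted sequence $y_1,q_2,\dots$. Since $E_{H+1}=J_0^{-1}(Q+E'_H)$, the equality $\rho_{H+1}=\rho_H$ implies $\rho_{H+2}=\rho_{H+1}$. Thus $\rho_H$ starts at $\dim Q$ and increases strictly until it reaches a final value $r$. It remains to prove $r\ge\rho$.

Fix $H$ with $\rho_H=r$. The point $y=F(y_{H-1})$ and the $r$-dimensional space $E_*=J_{H-1}\cdots J_0E_H$ do not depend on $q_H,q_{H+1},\dots$. Almost surely $E_*$ contains $Q$ and, for $a\in Q$ and $j\ge H$, the vector
$$(J_j\cdots J_H)^{-1}a=(w^*a)(y),\qquad w=F\circ\tau_{q_j}\circ\dots\circ F\circ\tau_{q_H},$$
where $\tau$ denotes translation.

Take $r+1$ such vectors, using independent continuations of the sequence. Their wedge product vanishes almost surely. After clearing Jacobian determinants, it is analytic in $y$ and the translation parameters, so it vanishes identically.

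Let $\Delta$ be the meromorphic span of all $w^*a$, where $a\in Q$ and $w$ is any composition of $F$ and $Q$-translations. We have shown $\dim\Delta\le r$. Each $w^*$ maps $\Delta$ into itself and preserves independence, so $w^*\Delta$ spans $\Delta$. Differentiating translation invariance gives $[a,\Delta]\subset\Delta$. Applying $w^*$ and the Leibniz rule gives $[w^*a,\Delta]\subset\Delta$. So $\Delta$ contains the Lie algebra in the statement, and $\rho\le r$. □

From now on $T$ is regular and $\mathfrak g=\mathfrak g(S)$.

**Lemma 2.** *(i) Let $j\ge\kappa$, $u,a\in\mathbb R^n$ and $a(y)>\min a$. Then $\liminf_{s\to\infty}\|DT^j(u+sa)e_y\|=0$. In particular, $|\det DS^j|$ has infimum $0$ on every line, and no iterate of $S$ has constant Jacobian determinant.*

*(ii) For any $j\ge1$, the only subspaces of $Y_{\mathbb C}$ invariant under every $DS^j(v)$ are $0$ and $Y_{\mathbb C}$.*

*Proof.* (i) We may assume $\min a=0$. Controllability and nonexpansiveness give
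$$\int_0^tDT^j(u+sa)a\,ds=T^j(u+ta)-T^ju=o(t).$$
The integrand dominates $a(y)DT^j(u+sa)e_y\ge0$ entrywise. This proves the first claim. The others follow because $DT^j$ is bounded and $\det DS^j\not\equiv0$.

(ii) Replacing $j$ by a multiple, assume $j\ge\kappa$. Let $E\subset Y$ be a real invariant subspace containing some $a\neq0$, and let $\Pi:Y\to Y/E$ be the projection. Then $\Pi S^j$, and hence $\Pi DS^j$, is constant along $a$. For every state $y$, part (i) applies to $a$ or to $-a$. So $\Pi DS^je_y=0$ for all $y$, and nondegeneracy forces $E=Y$.

Now let $E$ be a proper nonzero complex invariant subspace. The real case, applied to $E\cap\bar E$ and $E+\bar E$, gives $Y_{\mathbb C}=E\oplus\bar E$. This defines a complex structure on $Y$ for which $S^j$ is holomorphic. Its derivative is bounded, hence constant by Liouville's theorem, contradicting (i). □

Since $\mathfrak g$ has countable dimension, we can fix $p\in Y$ such that $J=DS(p)$ is invertible and all fields of $\mathfrak g$ are analytic at $p$ and $Sp$. Let $\mathfrak g_d$ be the space of degree-$d$ Taylor terms at $p$ of those fields in $\mathfrak g$ that have no lower terms.

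The sum $\bigoplus_d\mathfrak g_d$ is a graded Lie algebra of the same dimension as $\mathfrak g$. It contains the constants, so differentiation maps $\mathfrak g_{d+1}$ into $\mathfrak g_d$. Because $\xi-\xi(p)\in\mathfrak g$ for every $\xi\in\mathfrak g$, we can identify $\mathfrak g_1$ with the matrix Lie algebra
$$\mathfrak a=\{D\xi(p):\xi\in\mathfrak g\}.$$

**Lemma 3.** *$\mathfrak a=\mathfrak{gl}(Y)$.*

*Proof.* **Step 1: irreducibility.** All derivatives of $D\xi$ at $p$ lie in $\mathfrak a$, so $D\xi(v)\in\mathfrak a$ wherever $\xi\in\mathfrak g$ is defined. By symmetry, the point $Sp$ defines the same algebra $\mathfrak a$. If $\xi(Sp)=0$, then $D(S^*\xi)(p)=J^{-1}D\xi(Sp)J$. So $J$ normalizes $\mathfrak a$.

Symmetry of second derivatives gives
$$D(S^*a)=-(DS)^{-1}\partial_cDS,\qquad c=(DS)^{-1}a.$$
Hence $(DS)^{-1}\partial_cDS\in\mathfrak a$ for every direction $c$. Near $p$, therefore,
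$$J^{-1}DS(v)\text{ lies in the connected group with Lie algebra }\mathfrak a.\tag{2}$$
In particular $\mathfrak a\ne0$, by Lemma 2(i).

The $\mathfrak a_{\mathbb C}$-invariant subspaces of least positive dimension form a projective variety preserved by $J$. Apply Borel's fixed point theorem to the identity component of the Zariski closure of $\{J^i:i\in\mathbb Z\}$. It gives such a subspace $E$ with $J^jE=E$ for some $j\ge1$.

By (2) and analyticity, $DS(v)J^iE\subset J^{i+1}E$ for all $v$ and $i$. So $DS^j(v)E\subset E$, and Lemma 2(ii) gives $E=Y_{\mathbb C}$.

**Step 2: infinite type.** If $\dim\mathfrak g=\infty$, the spaces $\mathfrak g_d$ supply the polynomial fields required in Fact A.

Suppose $\dim\mathfrak g<\infty$. A basis of $\mathfrak g$ satisfies a linear differential system with constant coefficients, so its fields are exponential polynomials, defined everywhere. Then $DS\cdot S^*a=a$ shows that $DS$ is invertible everywhere. Also, $S^*$ is a bijection of $\mathfrak g$.

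If some $\partial_a$ is not nilpotent on $\mathfrak g$, the commuting operators $\partial_a$ have a joint eigenvector $e^{\lambda\cdot v}b\in\mathfrak g_{\mathbb C}$ with $\lambda\ne0$. Then $b\lambda^{\mathsf T}\in\mathfrak a_{\mathbb C}$, and the fields $(\lambda\cdot v)^db$ show infinite type.

Otherwise all fields in $\mathfrak g$ are polynomial. We show that this is impossible. The subspaces
$$\mathfrak h_v=\{\xi\in\mathfrak g_{\mathbb C}:\xi(v)=0\},\qquad v\in Y_{\mathbb C},$$
form an orbit $O$ of an algebraic action of the vector group $Y_{\mathbb C}$ on a Grassmannian. The stabilizer is a linear subspace annihilated by $\mathfrak a$, so it is zero by Step 1. Thus $v\mapsto\mathfrak h_v$ is injective.

The map $\Theta=(S^*)^{-1}$ sends $\mathfrak h_v$ to $\mathfrak h_{Sv}$ for real $v$. It therefore preserves the irreducible Zariski closure of $O$, in which both $O$ and $\Theta O$ are open. So for a dense set of real $u$ we have $\mathfrak h_u=\Theta\mathfrak h_v$ for some $v$. Complex conjugation and injectivity show that $v$ is real and $u=Sv$. Hence $S$ has dense image.

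For constant $a$, the polynomial field $\Theta a$ satisfies $(\Theta a)(Sv)=DS(v)a$. It is bounded on a dense set, so it is constant. Then $DS$ is constant, contradicting Lemma 2(i).

**Step 3.** Fact A now applies. If $\mathfrak a$ is traceless, (2) makes $\det DS$ constant.

Suppose $\mathfrak a_{\mathbb C}=\mathfrak{sp}_m\oplus\mathbb CI$ with $m\ge4$. Near $p$, the map $J^{-1}S$ pulls a constant symplectic form $\omega$ back to $f\omega$. Closedness gives $df\wedge\omega=0$, so $f$ is constant, and again so is $\det DS$.

Lemma 2(i) excludes both cases. Since $\mathfrak{sp}_2\oplus\mathbb CI=\mathfrak{gl}_2$, only $\mathfrak{gl}_m$ remains. □

*Proof of Theorem 3.* Use linear coordinates $x_i$ centred at $p$. By Lemma 3, each $\mathfrak g_d$ is a $\mathfrak{gl}_m$-module. If $m\ge2$ and $\mathfrak g_{d+1}\neq0$, Fact B puts $x_1^{d+1}\partial_2$ or $x_1^d\mathcal E$ in $\mathfrak g_{d+1}$. Differentiating gives $x_1^d\partial_2\in\mathfrak g_d$. Hence, for $m\ge 2$,
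$$\mathfrak g_{d+1}\ne0\ \Longrightarrow\ \mathfrak g_d\text{ contains all divergence-free fields of degree }d.\tag{3}$$

**The infinite-dimensional case.** Every $\mathfrak g_d$ is nonzero. For each $i$ choose $i'\ne i$, or take $i'=i$ if $m=1$. The $mk$ fields $x_{i'}^d\partial_i$ with $0\le d<k$ are then leading terms of fields $\xi_{i,d}\in\mathfrak g$.

Choose points $u_1,\dots,u_k$ that differ pairwise in every coordinate. By the Vandermonde determinant, the values of these leading terms at the $u_l$ form a basis of $Y^k$. They are the limits of $\varepsilon^{-d}\xi_{i,d}(p+\varepsilon u_l)$ as $\varepsilon\to0$. So the points $p+\varepsilon u_l$ work for small $\varepsilon$.

In the remaining steps $\dim\mathfrak g<\infty$.

**Step 1: $\mathfrak g$ consists of projective fields.** Let $m\ge2$. If $\mathfrak g_2$ contained a nonzero divergence-free field, Fact B and the nonzero divergence-free brackets $[x_2^2\partial_1,x_1^d\partial_2]$ would produce such fields in every degree. So $\mathfrak g_2$ consists of multiples of $\mathcal E$, and (3) gives $\mathfrak g_d=0$ for $d\ge3$. For $m=1$, the same conclusion follows from $[x^2\partial,x^d\partial]=(d-2)x^{d+1}\partial$.

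Some field in $\mathfrak g$ vanishes at $p$ with derivative $I$. By Poincaré's linearization theorem, it equals $\mathcal E$ in an analytic chart tangent to the identity. A finite-dimensional space invariant under brackets with $\mathcal E$ is spanned by homogeneous fields, so $\mathfrak g=\mathfrak g_0\oplus\mathfrak g_1\oplus\mathfrak g_2$ in this chart. All these fields belong to the standard action of $\mathfrak{sl}_n$ on $\mathbb{RP}^m$.

**Step 2: $S$ is projective.** The constant fields $a\in Y$ correspond to commuting traceless matrices $Ma$. The chart is therefore $\delta(v)=[\exp(Mv)z_0]$ for some $z_0$. This formula extends it to a local diffeomorphism on all of $Y$. By analytic continuation, $\mathfrak g$ consists of pullbacks of projective fields under $\delta$.

A projective field that vanishes at a point with derivative $I$ is the Euler field of an affine chart centred there. Take such a field $\xi\in\mathfrak g$ at $Sp$. Then $S^*\xi$ is such a field at $p$. An analytic map intertwining two Euler fields is linear. Hence, near $p$ and then everywhere,
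$$\delta\circ S=A\circ\delta\qquad\text{for some }A\in GL_n(\mathbb R).\tag{4}$$

Put $\mathcal A=\mathbb RI+MY$. Since $\mathcal Az_0=\mathbb R^n$, a matrix commuting with $\mathcal A$ is determined by its value at $z_0$, and so lies in $\mathcal A$. Thus $\mathcal A$ is a commutative associative algebra. We identify $\mathbb R^n$ with $\mathcal A$ and $z_0$ with its unit.

**Step 3: $\mathcal A\cong\mathbb R^n$ as an algebra.** Suppose a local factor of $\mathcal A$ has residue field $\mathbb C$. That factor contains a square root of minus its unit, which is a traceless element $Ma\neq0$ with $\exp(2\pi Ma)=1$. Then $\delta$ is periodic along $a$, and so are all fields in $\mathfrak g$. These include the columns of $(DS^\kappa)^{-1}$, which contradicts Lemma 2(i). So all characters of $\mathcal A$ are real, and $\exp$ is injective on $\mathcal A$.

Let $\mathcal N$ be the nilradical, the common kernel of the characters. By (4), $A$ maps $1+\mathcal N=\exp\mathcal N$ to invertible elements. So $\chi(A(1+t\nu))\neq0$ for every character $\chi$, every $\nu\in\mathcal N$ and all real $t$. This forces $A\mathcal N\subset\mathcal N$.

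Suppose $0\ne Ma\in\mathcal N$. Then $A^\kappa\exp(tMa)=(A^\kappa1)(1+\nu(t))$ for a nonconstant polynomial $\nu(t)$ with values in $\mathcal N$. Consequently
$$MS^\kappa(ta)-MS^\kappa(0)=\log(1+\nu(t))$$
is a nonconstant polynomial. But controllability gives $S^\kappa(ta)=o(t)$. So $\mathcal N=0$.

We can now view $M$ as an isomorphism $Y\to\mathbb R^n/\mathbb R\mathbf 1$. After a choice of sign, $A$ preserves positive vectors, so $A\ge0$ and
$$MSv=\log(Ae^{Mv})\pmod{\mathbf 1}.$$

**Step 4: identifying $M$.** Let $B=A^\kappa$. Taking $Ma=e_j$ in $S^\kappa(ta)=o(t)$ shows that the nonzero column $Be_j$ has no zero entry. So $B>0$.

Define $a_i$ by $Ma_i=-e_i$. As $s\to\infty$, $MDS^\kappa(sa_i)$ converges to
$$\operatorname{diag}(Bz)^{-1}B\operatorname{diag}(z)M\pmod{\mathbf 1},\qquad z=\mathbf 1-e_i.$$
Since $B$ is invertible, the kernel of this map in $Y$ is $\mathbb Ra_i$. By Lemma 2(i), the kernel contains $e_y$ whenever $a_i(y)>\min a_i$. Hence $a_i=c_ie_{y(i)}$ in $Y$, for some state $y(i)$ and some $c_i>0$.

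Now $\sum_ia_i=0$, and the only relation among the $e_y$ in $Y$ is $\sum_ye_y=0$. So $i\mapsto y(i)$ is a permutation and all $c_i$ equal one number $c$. After relabelling the coordinates of $\mathcal A$, we have $M=\beta I$ with $\beta=-1/c<0$. Writing $A=\operatorname{diag}(e^{\beta q_0})\pi_0$ gives (a) with $\alpha=1+\beta$. □

**Lemma 4.** *In case (a), if $\mathfrak g(T)$ is finite-dimensional, then $h$ is constant.*

*Proof.* Let $\mathfrak l\cong\mathfrak{gl}_n$ be the fields that are linear in $z=e^{\beta v}$. The constant fields are the diagonal matrices, and the matrix unit $E_{ij}$ is a multiple of $e^{\beta(v(j)-v(i))}e_i$.

The algebra $\mathfrak g(S)$ lies in the projection of $\mathfrak l$. It contains the diagonal matrices and all $B^{-1}E_{ll}B$, where $B=A^\kappa>0$. Each entry $(i,j)$ is nonzero in one of the latter. Bracketing with diagonal matrices isolates $E_{ij}$, so $\mathfrak g(S)\cong\mathfrak{sl}_n$.

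The kernel of $\mathfrak g(T)\to\mathfrak g(S)$ consists of fields $f\mathbf 1$, where the $f$ form a finite-dimensional $\mathfrak{sl}_n$-module of functions on $Y$. A highest weight vector is killed by the fields $E_{i,i+1}$, which span $Y$ at every point, so it is constant. The kernel is therefore $\mathbb R\mathbf 1$.

It follows that each $E_{ij}$ with $i\ne j$ lifts to a joint eigenvector of the partial derivatives, proportional to
$$e^{\beta(v(j)-v(i))}(e_i+\gamma_{ij}\mathbf 1).$$
For distinct $i,j,l$, the bracket of the lifts of $E_{ij}$ and $E_{il}$ is $\beta(\gamma_{ij}-\gamma_{il})\mathbf 1$ times a nonconstant exponential. So $\gamma_{ij}=\gamma_i$ does not depend on $j$. With $\ell(v)=\sum_i\gamma_iv(i)$, and $\xi\ell$ denoting the derivative of $\ell$ along $\xi$, we obtain
$$\mathfrak g(T)=\{\xi+(\xi\ell+c)\mathbf 1:\ \xi\in\mathfrak l,\ c\in\mathbb R\}.$$

For $\eta=R^*\xi\in\mathfrak l$, the chain rule gives
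$$T^*\big(\xi+(\xi\ell)\mathbf 1\big)=\eta+\eta(\ell\circ R-h)\,\mathbf 1.$$
This field lies in $\mathfrak g(T)$. So the function $\phi=h+\ell-\ell\circ R$ on $Y$ has constant derivative along every $\eta\in\mathfrak l$. It is then killed by $[\mathfrak l,\mathfrak l]=\mathfrak{sl}_n$, and so it is constant. Telescoping gives
$$T^\kappa v=R^\kappa v+\big(\ell(R^\kappa v)-\ell(v)+\kappa\phi\big)\mathbf 1.$$
Both $T^\kappa(tv)/t$ and $R^\kappa(tv)/t$ tend to $(\min v)\mathbf 1$. Hence $\ell(v)=\ell(\mathbf 1)\min v$ for all $v$. Since $\ell$ is linear, $\ell=0$, and $h=\phi$ is constant. □
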